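# Speed versus Space: Streaming Tradeoffs for Dense $r$-CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a randomly ordered stream of constraints an algorithm with space $S$ must read in order to solve an $n$-variable $r$-CSP within additive error $\epsilon n^r$. The assignment is written in order on a write-only tape, so $S$ can be far below $n$. For fixed arity and alphabet and $\mathrm{poly}(1/\epsilon)\log n\le S\le \mathrm{poly}(\epsilon)\,n$, the number of constraints needed is
$$\Theta\!\left(\frac{n^{r+1}}{\epsilon^2S^r}\right).$$
Here $S$ is counted in words for the algorithm and in bits for the lower bound, which is unconditional.

The algorithm that attains this bound uses exponential computation. For constant $\epsilon,\delta$ and $S\ge n^\delta$ we also construct the assignment in total running time $\tilde O(n^{r+1}/S^r+n^{r-1+\delta})$, and estimate the optimum in time $\tilde O((n/S)^r+n^{r-1+\delta})$. For random-order streams, this answers a question of Yaroslavtsev (2014) on achieving sublinear time and space together. For Max-Cut with constant $\epsilon$, $O(\sqrt n)$ words suffice to write a near-optimal cut in one pass, and to estimate its value from $\tilde O(n^{1+\delta})$ entries of the adjacency matrix.

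## 1 Introduction

A near-optimal solution of a dense constraint satisfaction problem can be found after looking at very little of the input. For fixed arity $r$ and alphabet size $k$, Yaroslavtsev [Yar14] gave an algorithm that makes $O(n/\epsilon^2)$ queries, apart from a term depending only on $\epsilon$, and a matching lower bound. His paper closes by asking whether this can be reproduced in the streaming model, with time and space both sublinear.

A streaming algorithm cannot choose its queries. It has to wait for useful constraints, and a constraint is useful only if the algorithm remembers something about its variables. In this paper we determine what this costs. With space $S$, the $n/\epsilon^2$ queries become $(n/\epsilon^2)\cdot(n/S)^r$ stream items.

**The model.** An instance has $n$ variables over $[k]$ and one *item* for each of the $N=\binom nr$ sets $e$ of $r$ variables. The item consists of its *scope* $e$ and a payoff table $\varphi_e:[k]^e\to[0,1]$, whose entries fit in a word of $O(\log n)$ bits. An absent constraint is a zero table, so for Max-Cut the items are the entries of the adjacency matrix. The value of an assignment is its total payoff.

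An algorithm can stop early only if a prefix of the stream is representative, so we let the items arrive in uniformly random order. If the algorithm reaches the end, it may start another pass in a fresh random order. As it runs, it writes the labels of variables $1,2,\dots,n$ on a write-only tape that does not count as space. Algorithms must succeed with probability $2/3$. Throughout, $r\ge2$ and $k$ are fixed and $n$ is large.

### 1.1 Previous work

Table 1 compares our bounds with earlier streaming results.

**Algorithms with query access.** Approximation schemes for dense instances go back to [AKK99, GGR98]. They have been obtained from greedy algorithms with sampling [GGR98, MS08, Yar14], from random subinstances [AVKK03] and from hierarchies of relaxations [YZ14]. The number of variables that must be sampled to estimate the optimum was recently settled [BK26, BW26]. The sampling methods start from all constraints on a small set of variables. In a random-order stream, collecting these takes essentially a whole pass.

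**Streaming algorithms.** Storing $O(n/\epsilon^2)$ random constraints preserves the value of every assignment. Liu, Nguyen, Singer and Woodruff [LNSW26] reduce the space to $O(n/\epsilon^2)$ bits by reading the whole stream. They also show that $\Omega(n)$ bits are necessary when the cut is produced from the final memory state. The value of dense Max-Cut can be estimated in very small space, again from the whole stream [BDV18]. We know of no earlier streaming algorithm that constructs a near-optimal solution in $o(n)$ space from one pass.

| | Output | Space | Items read | Computation |
|---|---|---|---|---|
| Uniform sampling | solution | $O(n/\epsilon^2)$ words | $O(n/\epsilon^2)$ | exponential |
| [LNSW26] | solution | $O(n/\epsilon^2)$ bits | whole stream | exponential |
| Theorem 1.1 | solution | $O(S)$ words | $O(n^{r+1}/(\epsilon^2S^r))$ | exponential |
| Theorem 1.2 | solution | $S$ bits | $\Omega(n^{r+1}/(\epsilon^2S^r))$ | unrestricted |
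| Theorem 1.3 | solution | $O(S)$ words | $\tilde O(n^{r+1}/S^r+n^{r-1+\delta})$ | $\tilde O(1)$ per item |
| Theorem 1.3 | value | $O(S)$ words | $\tilde O((n/S)^r+n^{r-1+\delta})$ | $\tilde O(1)$ per item |

*Table 1: Additive error $\epsilon n^r$. The ranges of $S$ are given in the theorems. In the last two rows $\epsilon$ and $\delta$ are constant.*

### 1.2 Related work on time-space tradeoffs

The closest work is by Garg, He and Papakonstantinou [GHP26], in the random-query model of [RZ20], where entries are sampled with replacement. They show that estimating the value of Max-Cut with $\gamma\sqrt n$ bits, $\gamma<1$, takes $\Omega(\min\{n/(\epsilon^2\sqrt\gamma),\,n^{3/2}/\gamma\})$ samples. They leave out the search problem because its output does not fit in memory. A write-only tape, familiar from the W-stream model [DFR06], removes this obstacle.

Garg, Kothari and Raz [GKR20], building on [Raz16], show that detecting a planted $r$-XOR instance with memory $n^\alpha$ takes $n^{\Omega((1-\alpha)r)}$ samples. Neither paper determines the exponent of its tradeoff.

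### 1.3 Our results and techniques

Our main result is the following pair of bounds.

**Theorem 1.1.** *There are $C,c>0$, depending on $r$ and $k$, such that for $C\epsilon^{-7}\log n\le S\le c\epsilon^{2r-1}n$ there is an algorithm that uses $O(S)$ words, reads $O\big(n^{r+1}/(\epsilon^2S^r)\big)$ items, and writes an assignment within $\epsilon n^r$ of the optimum. One of its steps takes $2^{O(\epsilon^2S)}$ computation time.*

**Theorem 1.2.** *There is $c>0$, depending on $r$, such that the following holds for $\epsilon\le c$ and $\epsilon^{-2}+\log n\le S\le cn$. Consider an algorithm with $S$ bits of memory and additive error $\epsilon n^r$ for Max-$r$-XOR, or for Max-Cut when $r=2$.*

1. *If it writes an assignment, it reads $\Omega\big(n^{r+1}/(\epsilon^2S^r)\big)$ items.*
2. *If it may write the $n$ variable-label pairs in any adaptively chosen order, it still reads $\Omega\big(\epsilon^{-2}n\,(n/S)^{r-O(\epsilon)}/\log^{r+1}(n/S)\big)$ items.*
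3. *If it only estimates the optimum, it reads $\Omega\big(\epsilon^{-2}(n/S)^r\big)$ items.*

Theorem 1.1 and part 1 match up to a factor $O(\log n)$ in the space. For small constant $\epsilon$, the space needed to write a solution in one pass is therefore $\tilde\Theta(n^{1/r})$. Reading only $O(n/\epsilon^2)$ items, as in [Yar14], requires $\Omega(n)$ bits.

In Section 2 we prove Theorem 1.1. We use the blockwise greedy rule of [GGR98], the two-sample bootstrapping of [MS08], and the sampled critical constraints of [Yar14]. Since we cannot store the assignment, we run the greedy process on a small labeled sample, replacing it one block at a time. The history of this process fits in $O(S)$ words and defines a rule that labels every other variable independently.

In Section 3 we remove the exponential computation, at the price of an additive term.

**Theorem 1.3.** *Fix $\epsilon,\delta>0$ and let $n^\delta\le S\le n$. With $O(S)$ words and additive error $\epsilon n^r$ one can*

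1. *write an assignment in total running time $\tilde O(n^{r+1}/S^r+n^{r-1+\delta})$;*
2. *estimate the optimum in total running time $\tilde O((n/S)^r+n^{r-1+\delta})$.*

For small $\epsilon$, these bounds are optimal up to polylogarithmic factors when $S\le n^{(2-\delta)/r}$ and $S\le n^{(1-\delta)/r}$, respectively. For Max-Cut this covers the construction problem for all $n^\delta\le S\le n^{1-\delta/2}$.

The idea is to simulate queries to a smoothed instance, in which every assignment has almost its original value. The smoothing operator is a polynomial in a random-walk operator and has no low-degree terms. An entry of the smoothed instance is therefore an average over the endpoints of long walks. We grow $S$ such endpoints from the stream and wait for constraints among them, which appear once in about $(n/S)^r$ items. Meetings between random walks play a similar role in bipartiteness testing [GR99] and in spectral clustering oracles [GKLMS21]. The simulation also applies beyond CSPs.

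**Corollary 1.4.** *Fix $\delta>0$, a proximity parameter, and a graph property that is testable with a constant number of adjacency-matrix queries. For $n^\delta\le S\le n$, the property can be tested with two-sided error using $O(S)$ words and $\tilde O(n^2/S^2+n^{1+\delta})$ items.*

Theorem 1.2 is proved in Appendix A. Following Borodin and Cook [BC82], we cut the computation into windows and show that a window is exponentially unlikely to produce much more than $S$ accurate labels. A window may contain enough constraints to determine the whole solution, so the memory bound must also be used inside it. We track a Rényi divergence item by item. Its growth is bounded by hypercontractivity, the tool behind the lower bounds of [GKKRW07, KKS15].

## 2 Greedy algorithm for $r$-CSPs

It suffices to achieve error $O(\epsilon n^r)$ for $\epsilon\le1/2$. The constants in $O(\epsilon)$ depend only on $r$ and $k$.

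**Windows.** Give each item of pass $i$ an independent uniform arrival time in $[i-1,i)$. Sorting by these times produces the random order. The algorithm can simulate the clock: if $N'$ items remain at time $t$ into a pass, then $\mathrm{Bin}(N',\theta/(1-t))$ of them arrive in the next $\theta$ units.

A *window* is a time interval inside one pass. We use a fixed sequence of window lengths, moving to the next pass when a window does not fit. Windows of total length $\theta$ cost at most $2\theta N$ items in expectation, and we abort after 100 times as many.

At the start of a window the algorithm fixes a family of scopes to *examine*, and it ignores all other items. We will never examine a scope twice. The history of the algorithm depends only on its random choices and on the arrival times of previously examined scopes. Given this history, the arrival times in the new family are thus independent and uniform. If a quantity equals $\sum_e t_e$ over this family, where $t_e$ can be computed from item $e$, then in a window of length $\theta$
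$$\frac1\theta\sum_{e\text{ in the window}}t_e\quad\text{is unbiased, with variance at most}\quad\frac1\theta\sum_e t_e^2.\tag{1}$$

**Panels and rules.** Let $\Omega=[n]\times[k]$. Define $W((u_1,a_1),\dots,(u_r,a_r))$ to be the payoff of the item $\{u_1,\dots,u_r\}$ under the labels $a_i$, and $0$ if the $u_i$ are not distinct. For use in Section 3, we work with any symmetric $V:\Omega^r\to[-B,B]$, where $B\ge1$. Extend $V$ multilinearly to signed measures on $\Omega$ and write $V(\mu)=V(\mu,\dots,\mu)$.

A *panel* is a set of distinct labeled variables, identified with the uniform measure on it. An assignment $z$ is a panel of size $n$, and $W(z)$ is its value multiplied by $r!/n^r$. Let $\mathrm{OPT}(V)=\max_zV(z)$.

A *rule* is a probability measure on $\Omega$ whose marginal on $[n]$ is uniform, that is, a distribution of labels for each variable. To *sample* a rule, we draw distinct unused variables uniformly and label them independently according to the rule. Drawn variables become *used*.

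For a panel $\omega$, let $h_\omega(p)=V(\delta_p,\omega,\dots,\omega)$, where $\delta_p$ is the point mass at $p\in\Omega$. For $h:\Omega\to\mathbb R$, let $h^*(v,a)=\max_{a'}h(v,a')$. The distance of a rule $\beta$ from the greedy choice is measured by
$$\mathrm{loss}(\beta,\omega)=\langle\beta,\,h^*_\omega-h_\omega\rangle .$$

Let $\mathcal F$ consist of the functions $p\mapsto\mathbb E_{w\sim\nu}V(p,w)$, for all distributions $\nu$ on $\Omega^{r-1}$. Define the seminorm
$$\|\mu\|_V=\sup_{h\in\mathcal F}\max\{|\langle\mu,h\rangle|,\,|\langle\mu,h^*\rangle|\}\le B\|\mu\|_1 .$$
Replacing one argument at a time shows that, for probability measures,
$$|V(\mu)-V(\mu')|\le r\|\mu-\mu'\|_V.\tag{2}$$

The following lemma is proved in Appendix B.1.

**Lemma 2.1.** *There is $b_0=O((B/\epsilon)^4\log n)$ with the following property. If at most $\epsilon n/B$ variables are used and $\pi$ is a sample of size $b\ge b_0$ from a rule $\beta$, then $\|\pi-\beta\|_V=O(\epsilon)$ with probability at least $1-n^{-2}$.*

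Algorithm 1 turns a good panel into a good rule. Put $m=\lceil B/\epsilon\rceil$.

> **Algorithm 1: Greedy replacement.**
>
> *Input:* a panel $\omega_0$ on $mb$ randomly drawn variables, split in order of drawing into panels $\gamma_1,\dots,\gamma_m$ of size $b\ge b_0$.
>
> 1. For $j=1,\dots,m$:
>    - choose an approximately greedy rule $\beta_j$ for $\omega_{j-1}$;
>    - draw a sample $\pi_j$ of size $b$ from $\beta_j$;
>    - obtain $\omega_j$ from $\omega_{j-1}$ by replacing $\gamma_j$ with $\pi_j$.
> 2. Return the rule $\xi=\frac1m\sum_j\beta_j$.

**Lemma 2.2.** *Suppose that at most $\epsilon n/B$ variables are used by the end of Algorithm 1. However the labels of $\omega_0$ were chosen, with probability $1-O(m/n^2)$,*
$$V(\xi)\ge V(\omega_0)-O(\epsilon)-r\max_j\mathrm{loss}(\beta_j,\omega_{j-1}).$$

*Proof.* Apply Lemma 2.1 to each $\pi_j$, conditioned on the history before it is drawn. Apply it also to the variables of each $\gamma_j$, with the rule that gives every variable label $1$. Assume that all $2m$ conclusions hold.

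Fix $j$ and let $h=h_{\omega_{j-1}}\in\mathcal F$. The function $h^*$ does not depend on labels, and all rules have the same marginal on $[n]$. Hence
$$\langle\gamma_j,h\rangle\le\langle\gamma_j,h^*\rangle\le\langle\beta_j,h^*\rangle+O(\epsilon)\le\langle\pi_j,h\rangle+\mathrm{loss}(\beta_j,\omega_{j-1})+O(\epsilon).$$
The difference $\omega_j-\omega_{j-1}=(\pi_j-\gamma_j)/m$ has $\ell_1$ norm at most $2/m\le1$. Multilinear expansion gives
$$V(\omega_j)-V(\omega_{j-1})\ge\frac rm\langle\pi_j-\gamma_j,h\rangle-\frac{2^{r+2}B}{m^2}.$$
Summing over $j$ proves the claim with $\omega_m$ in place of $\xi$. Finally, $\omega_m-\xi=\frac1m\sum_j(\pi_j-\beta_j)$ has seminorm $O(\epsilon)$, and (2) applies. ∎

**The greedy step in a stream.** Now take $V=W$ and $B=1$. Let $\omega$ be a panel of size $s\le\epsilon n$ and let $v$ lie outside it. A scope is *critical* for $v$ if it consists of $v$ and $r-1$ variables of $\omega$. Then $h_\omega(v,a)$ is a sum of $\binom s{r-1}$ terms, one per critical scope, each at most $(r-1)!/s^{r-1}$. By (1), a window of length $1/(\epsilon^2s^{r-1})$ gives estimates $\hat h(v,a)$ with variance $O(\epsilon^2)$.

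Let $\beta_\omega$ be the rule that gives $v$ the label maximizing $\hat h(v,\cdot)$, and gives label $1$ to the variables of $\omega$. The chosen label loses at most $2\sum_a|\hat h(v,a)-h_\omega(v,a)|$. Therefore
$$\mathrm{loss}(\beta_\omega,\omega)=O(\epsilon).\tag{3}$$

Different variables outside the panels have disjoint families of critical scopes. One window thus labels a whole batch independently, with $k$ counters per variable. To label a batch by $\xi$, each variable picks its own uniform $j$ and uses $\omega_{j-1}$. All the panels $\omega_j$ together contain only $2s$ variables.

> **Algorithm 2: Streaming greedy algorithm.**
>
> Let $t$ and $s$ be $\epsilon^2S$ and $S$, rounded down to multiples of $m$.
>
> 1. Draw $t$ variables. In a window of length $\theta_0=C_1/(\epsilon^2t^{r-1})$, store the items whose scopes lie among them. Find the labeling with the largest total payoff on these items.
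> 2. Run Algorithm 1 on this panel with $\beta_j=\beta_{\omega_{j-1}}$, obtaining a rule $\xi_1$.
> 3. Draw a sample of size $s$ from $\xi_1$. Run Algorithm 1 on it in the same way, obtaining $\xi_2$.
> 4. Go through $[n]$ in consecutive batches of $S$ variables. Label the unused variables of each batch by $\xi_2$, give the others label $1$, and write the batch.

*Proof of Theorem 1.1.* The bounds on $S$ ensure that $t/m\ge b_0$, that every window has length at most $1$, and that lines 1–3 use at most $4S\le\epsilon n$ variables. After line 1, each examined scope contains a variable of the current batch, and that variable occurs in no scope examined earlier. So no scope is examined twice.

Let $M=\theta_0t^r/r!=C_1t/(r!\,\epsilon^2)$. For a fixed labeling $\omega$ in line 1, the stored payoff is a sum of independent variables in $[0,1]$ with mean $M\cdot W(\omega)\le M$. By the Chernoff bound it deviates by more than $\epsilon M$ with probability at most $2\exp(-\epsilon^2M/3)$. For large $C_1$, with probability $1-o(1)$ none of the $k^t$ labelings deviates, and at most $2M=O(S)$ items are stored.

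Lemma 2.1, applied to an optimal assignment, shows that some labeling has value at least $\mathrm{OPT}(W)-O(\epsilon)$. Hence so does the chosen one. Each run of Algorithm 1 loses $O(\epsilon)$, by Lemma 2.2 and (3). The sampling in line 3 loses $O(\epsilon)$, by Lemma 2.1 and (2). Line 4 takes a sample of $\xi_2$ consisting of all unused variables, and adding the used variables changes this measure by at most $2\epsilon$ in $\ell_1$ norm. The output therefore satisfies $W(z)\ge\mathrm{OPT}(W)-O(\epsilon)$.

The space is $O(S)$ words. The windows have total length
$$O\!\left(\frac m{\epsilon^2t^{r-1}}+\frac{m+n/S}{\epsilon^2S^{r-1}}\right)=O\!\left(\frac1{\epsilon^{2r+1}S^{r-1}}+\frac n{\epsilon^2S^r}\right)=O\!\left(\frac n{\epsilon^2S^r}\right),$$
where the last step uses $S\le\epsilon^{2r-1}n$. Multiplying by $N$ gives the number of items. ∎

## 3 Fast algorithm for $r$-CSPs

Here $\epsilon$ and $\delta$ are constants. Hidden constants may depend on them, except in $O(\epsilon)$. We may assume $\delta\le1/2$. We may also assume $S\le n^{1-\delta/2}$, since at that value both bounds of Theorem 1.3 are already $\tilde O(n^{r-1+\delta})$.

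**The smoothed instance.** For $a\in[k]^r$, write $W_a(u_1,\dots,u_r)=W((u_1,a_1),\dots,(u_r,a_r))$. All $L^2$ spaces and kernels refer to the uniform probability measure. View $W_a$ as an operator from $L^2([n]^{r-1})$ to $L^2([n])$; its norm is at most $1$. Set
$$H=k^{-r}\sum_aW_aW_a^*,\qquad L=\lceil4/\delta\rceil,\qquad d=\lceil k^rL/\epsilon^2\rceil,$$
$$p(\lambda)=\big(1-(1-\lambda)^d\big)^L=\sum_{\ell=L}^{dL}p_\ell\lambda^\ell,\qquad P=p(H).$$
Both $H$ and $P$ are symmetric with spectrum in $[0,1]$. The kernels $H^\ell(u,y)$ lie in $[0,1]$, so $|P(u,y)|\le\sum_\ell|p_\ell|\le2^{dL}$.

Let $P_u$ be the signed measure $y\mapsto P(u,y)/n$. Extend $W_a$ multilinearly to measures on $[n]$, and define
$$\widetilde W_a(u_1,\dots,u_r)=W_a(P_{u_1},\dots,P_{u_r}).$$
This gives a symmetric function $\widetilde W$ on $\Omega^r$ that is bounded by the constant $B=2^{dLr}$.

**Lemma 3.1.** *For every $a$, $\|(I-P)W_a\|\le\epsilon$. For every assignment $z$, $|\widetilde W(z)-W(z)|=O(\epsilon)$.*

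*Proof.* On $[0,1]$ we have $\lambda(1-p(\lambda))^2\le L\lambda(1-\lambda)^d\le L/d$. Since $W_aW_a^*\preceq k^rH$,
$$\|(I-P)W_a\|^2\le k^r\|(I-P)H(I-P)\|\le k^rL/d\le\epsilon^2 .$$
Let $f_c$ be the indicator of the variables that $z$ labels $c$. Then $W(z)=\sum_a\mathbb E_y\,W_a(y)\prod_if_{a_i}(y_i)$, and $\widetilde W(z)$ is the same sum with $Pf_{a_i}$ in place of $f_{a_i}$. All these functions have norm at most $1$. By the symmetry of $W$, replacing one factor changes each summand by at most $\epsilon$. ∎

We will run Algorithm 1 with $V=\widetilde W$ on panels of size $s=mb_0=\Theta(\log n)$. Its $2s$ variables are called *seeds*. Let $D=\lfloor(S/s)^{1/L}\rfloor$. Then $n^{\Omega(1)}\le D\le n^{\delta/4}$ and $sD^L=\Theta(S)$.

**Clouds.** A *link* from $u$ to $u'$ consists of an $(r-1)$-tuple $w$ of further variables and the two items with scopes $\{u\}\cup w$ and $\{u'\}\cup w$. Its weight is
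$$k^{-r}\sum_aW_a(u,w)W_a(u',w)\in[0,1].$$
The average of this expression over all $w\in[n]^{r-1}$ is $H(u,u')$.

For each seed $u$ and each $\ell\in\{L,\dots,dL\}$, we build a tree of depth $\ell$ rooted at $u$ whose edges are links. A node at depth less than $L$ has $D$ children, and every deeper internal node has one. Apart from shared roots, all variables in all the trees are distinct. The weight of a leaf is the product of the weights on its path. The *cloud* of $u$ is the signed measure
$$c_u=\sum_{\ell=L}^{dL}\frac{p_\ell}{D^L}\sum_{y\text{ a leaf of tree }\ell}\mathrm{weight}(y)\,\delta_y .$$
All the trees together contain $O(S)$ variables.

We grow the trees one depth at a time, using two windows of length $\theta_1=C_2D/n$ per depth. A *request* has a *key* $K$, which is a set of $r-1$ used variables. It is served by the first item of the window whose scope is $K\cup\{v\}$ with $v$ unused, and then $v$ becomes used. Each item serves one request, and requests with the same key are served in a fixed order.

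To build a link from $u$, draw $r-2$ unused variables $w^\circ$. In the first window, request the key $\{u\}\cup w^\circ$. Its new variable completes $w^\circ$ to $w$. In the second window, request the key $w$. Its new variable is $u'$.

**The greedy step.** For a panel $\omega$ of seeds, define
$$h'_\omega(v,a_1)=s^{1-r}\sum_{(u_2,a_2),\dots,(u_r,a_r)}W_a(\delta_v,c_{u_2},\dots,c_{u_r}),$$
where the sum is over tuples of distinct points of $\omega$. For $v$ outside the trees of $\omega$, this is a sum of $O(S^{r-1})$ terms of size $O(S^{1-r})$. There is one term for each scope consisting of $v$ and $r-1$ leaves. By (1), a window of length $O(S^{1-r})$ estimates it with variance at most $\epsilon^2$. Let $\beta'_\omega$ be the rule that picks the label with the largest estimate, and gives label $1$ to variables in the trees of $\omega$.

> **Algorithm 3: Fast streaming algorithm.**
>
> 1. Draw $s$ seeds and grow their clouds.
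> 2. In one window of length $C_3D^{-Lr}$, use (1) to estimate $W_a(c_{u_1},\dots,c_{u_r})$ for all $a$ and all distinct seeds. Truncate the estimates to $[-B,B]$. They form an instance $\widehat W$ on the seeds.
> 3. Find a labeling $\omega_0$ that maximizes $\widehat W$ to within $\epsilon$. If only the value is required, output $\widehat W(\omega_0)\,n^r/r!$ and stop.
> 4. Run Algorithm 1 with $\beta_j=\beta'_{\omega_{j-1}}$. After labeling the variables of $\pi_j$, grow their clouds.
> 5. Write the assignment from the resulting rule, as in line 4 of Algorithm 2.

Line 3 uses a known result: for fixed $r,k,\eta$, an explicit instance on $s$ variables with bounded payoffs can be solved within $\eta s^r$ in time $\mathrm{poly}(s)$ [AKK99, YZ14].

If a request is not served, the algorithm fails. For the analysis only, we continue such a run by giving the request a uniformly random unused variable.

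**Lemma 3.2.** *No scope is examined twice, and all requests are served with probability $1-o(1)$. The seeds and the variables of their trees form a uniformly random tuple of distinct variables.*

*Proof.* A growth window examines the scopes $K\cup\{v\}$, where $K$ is one of its keys and $v$ is unused at its start. Earlier estimation and labeling scopes contain only used variables. An earlier growth scope equal to $K\cup\{v\}$ would need the same key $K$, but keys of different windows differ. Thus growth scopes are new.

The scopes of line 2 consist of leaves, and no key contains a leaf, so they are new as well. A labeling scope consists of leaves and one previously unused variable. It therefore contains no earlier key, and it differs from all earlier estimation and labeling scopes.

Fix a key $K$ of a growth window. Call an unused variable $v$ *private* if $K\cup\{v\}$ arrives in the window and $K'\cup\{v\}$ does not for any other key $K'$. There are $O(S)$ keys and $S\theta_1=o(1)$. So each of at least $n/2$ variables is private independently with probability at least $\theta_1/2$. The key has $O(D)$ requests. For large $C_2$, it has at least that many private variables with probability $1-\exp(-\Omega(D))$, and then all its requests are served. A union bound covers all keys.

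Finally, given the history, the arrival times examined in a growth window are independent and uniform. Serving requests depends only on scopes and treats all unused variables alike. The tuple of new variables thus has a distribution that is invariant under permutations of the unused variables, so it is uniform. All other variables are drawn uniformly by construction. ∎

**Lemma 3.3.** *With probability $1-o(1)$, the following hold for all $a$ and all distinct seeds $u_1,\dots,u_r$:*

1. $|W_a(c_{u_1},\dots,c_{u_r})-\widetilde W_a(u_1,\dots,u_r)|\le\epsilon$;
2. $\mathbb E_v\,|W_a(\delta_v,c_{u_2},\dots,c_{u_r})-W_a(\delta_v,P_{u_2},\dots,P_{u_r})|\le\epsilon$.

*Proof.* Fix $q\le r$ and a function $f:[n]^q\to[0,1]$. Condition on $q$ seeds $u_1,\dots,u_q$, and choose one tree of each, with depths $\ell_1,\dots,\ell_q$. For a tuple $y$ with one leaf from each chosen tree, let $X_y=f(y)\prod_i\mathrm{weight}(y_i)$.

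By Lemma 3.2, any constant number of non-root variables are within total variation distance $O(1/n)$ of independent uniform variables. Hence
$$\mathbb E X_y=\mathbb E_{y'\in[n]^q}\,f(y')\prod_iH^{\ell_i}(u_i,y'_i)+O(1/n).$$
If the paths of two tuples start with different links in every tree, they share only roots, and the covariance of the two terms is $O(1/n)$. This holds for all but a $q/D$ fraction of the pairs. So the average of the $X_y$ has variance $O(1/D)$. Summing over the depths with coefficients $\prod_ip_{\ell_i}$ gives
$$\mathbb E\,|f(c_{u_1},\dots,c_{u_q})-f(P_{u_1},\dots,P_{u_q})|=O(D^{-1/2}).$$
Apply this to $f=W_a$, and to $f=W_a(v,\cdot)$ for each fixed $v$ before averaging over $v$. There are only $O(\log^rn)$ tuples of seeds. Markov's inequality and a union bound finish the proof. ∎

**Lemma 3.4.** *With probability $1-o(1)$, every panel $\omega$ in line 4 satisfies $\mathrm{loss}(\beta'_\omega,\omega)=O(\epsilon)$, where the loss is taken with respect to $\widetilde W$.*

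*Proof.* For each label $c$, let $g_c=\frac1s\sum_{(u,c)\in\omega}P(u,\cdot)$. We first bound these functions uniformly over all labelings. The operator
$$\Gamma=\frac1{2s}\sum_{u\text{ a seed}}P(u,\cdot)\otimes P(u,\cdot)$$
is a sample average of bounded terms with mean $P^2$. Its expected squared Hilbert–Schmidt distance from $P^2$ is $O(1/s)$. So $\|\Gamma\|\le2$ with probability $1-o(1)$. For a unit vector $f$, Cauchy–Schwarz then gives
$$\langle g_c,f\rangle^2\le\frac1s\sum_{u\text{ a seed}}(Pf)(u)^2=2\langle f,\Gamma f\rangle\le4 .$$
Thus $\|g_c\|\le2$.

Define $h''(\cdot,a_1)=\sum_{a_2,\dots,a_r}W_a(g_{a_2}\otimes\dots\otimes g_{a_r})$. By the definition of $\widetilde W$, we have $h_\omega(\cdot,a_1)=Ph''(\cdot,a_1)$. Lemma 3.1 gives
$$\|h_\omega(\cdot,a_1)-h''(\cdot,a_1)\|\le(2k)^{r-1}\epsilon .$$
The function $h'_\omega$ is obtained from $h''$ by dropping tuples with repeated seeds, which contribute $O(1/s)$, and replacing each $P_u$ by $c_u$. By part 2 of Lemma 3.3, the two differ by at most $\epsilon+o(1)$ on average over $v$.

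The estimate from the stream adds at most $\epsilon$ in expectation. The variables in the trees form an $o(1)$ fraction of $[n]$. The bound on the loss now follows as for (3). ∎

*Proof of Theorem 1.3.* Each quantity in line 2 is a sum of $O(D^{Lr})$ terms of size $O(D^{-Lr})$. By (1), its estimate has variance $O(1/C_3)$. Take $C_3$ large and apply Markov's inequality and part 1 of Lemma 3.3. With probability at least $0.98$, the average absolute difference between the entries of $\widehat W$ and $\widetilde W$ on the seeds is $O(\epsilon)$. Then $|\widehat W(\omega)-\widetilde W(\omega)|=O(\epsilon)$ for every labeling $\omega$ of the seeds.

By Lemma 2.1, applied to an optimal assignment, $\widetilde W(\omega_0)\ge\mathrm{OPT}(\widetilde W)-O(\epsilon)$. Only $O(S)=o(n)$ variables are used before line 5. Lemmas 2.2, 3.4 and 2.1 therefore show that the output satisfies $\widetilde W(z)\ge\widetilde W(\omega_0)-O(\epsilon)$. By Lemma 3.1, $W(z)\ge\mathrm{OPT}(W)-O(\epsilon)$.

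The same argument gives $\widetilde W(\omega_0)\le\mathrm{OPT}(\widetilde W)+O(\epsilon)$. This event depends only on lines 1–3, so its probability is the same whether or not the later lines are run. Hence the estimate in line 3 is also correct.

The growth windows cost $O(ND/n)=O(n^{r-1+\delta})$ items in total. Line 2 costs $O((n\log n/S)^r)$ items. The $m+\lceil n/S\rceil$ labeling windows cost $O(n^{r+1}/S^r)$ items. Each item needs $O(1)$ dictionary and arithmetic operations, and line 3 takes polylogarithmic time and space. The trees and counters occupy $O(S)$ words. ∎

## 4 Conclusion

In the range of Theorem 1.1, each label of a near-optimal solution costs $\epsilon^{-2}(n/S)^r$ stream items, up to the difference between bits and words. Three questions remain.

First, for $r\ge3$ our efficient algorithm follows the optimal tradeoff only up to $S\approx n^{2/r}$. Following it all the way to $S\approx n$ would solve planted noisy $r$-XOR from far fewer than $n^{r/2}$ constraints, for which no efficient algorithm is known. We do not know how far an efficient algorithm can go.

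Second, our bounds for estimating the value do not match when $r\ge3$ and $S\gg n^{1/r}$.

Third, we do not know whether the factor $(n/S)^{O(\epsilon)}$ lost in part 2 of Theorem 1.2 reflects a real advantage of choosing the output order.

## A Lower bound

We allow the next state and the symbols written to be arbitrary functions of the time, the current state and the current item. By averaging, we may fix the algorithm's random bits. All constants in this section depend only on $r$.

**The hard instances.** For $x\in\{\pm1\}^n$, let $\chi_e(x)=\prod_{v\in e}x_v$. Put $\rho=C_4\epsilon$ for a large constant $C_4$, and take $c$ small enough that $\rho\le1/64$. The assumptions on $S$ imply $n^{-1/2}\le\epsilon$.

Under the planted distribution $\mathbb P$, the vector $x$ is uniform. Given $x$, the signs $y_e\in\{\pm1\}$ are independent with mean $\rho\chi_e(x)$. Under the null distribution $\mathbb Q$, the signs are uniform and independent of $x$. For Max-$r$-XOR, item $e$ requires $\chi_e(z)=y_e$. For Max-Cut, $e$ is an edge when $y_e=-1$.

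**Proposition A.1.** *With probability $1-o(1)$ under $\mathbb P$, every assignment $z$ within $\epsilon n^r$ of the optimum has $|\langle x,z\rangle|\ge0.9n$. Moreover, a fixed threshold on any estimate of the optimum within $\epsilon n^r$ distinguishes $\mathbb P$ from $\mathbb Q$ with probability $1-o(1)$.*

*Proof.* For every $z$ we have $\mathbb E_e\chi_e(z)=(\frac1n\sum_vz_v)^r+O(1/n)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $2^n$ assignments satisfy
$$F(z):=\mathbb E_e\,y_e\chi_e(z)=\rho\,(\langle x,z\rangle/n)^r+O(n^{-1/2}).$$
Under $\mathbb Q$ the same holds with $\rho=0$.

For XOR, the value of $z$ is $N(1+F(z))/2$. For Max-Cut it is $N(1-\mathbb E_ey_e-\mathbb E_e\chi_e(z)+F(z))/4$. In the latter case $\mathbb E_e\chi_e(z)\ge-O(1/n)$ for all $z$, and with probability $1-o(1)$ both $\mathbb E_ey_e$ and $\mathbb E_e\chi_e(x)$ are $O(n^{-1/2})$ in absolute value.

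In both problems, comparing a near-optimal $z$ with $x$ gives $\rho\,(1-(\langle x,z\rangle/n)^r)=O(\epsilon)$. For large $C_4$ this proves the first claim. The same formulas show that the planted optimum exceeds a fixed upper bound on the null optimum by $(\rho/4-O(\epsilon))N$, which proves the second. ∎

The next lemma bounds what a small memory can learn in one stretch of the stream.

**Lemma A.2.** *Let an automaton with at most $M$ states start in a fixed state and read $\tau\le N/2$ consecutive items of one pass. Let $U\subseteq[n]$, $\Lambda\ge r$ and $\lambda>1$. Every event $\mathcal E$ determined by the final state and $x_U$ satisfies*
$$\mathbb P[\mathcal E]\le\tau M2^{|U|}\exp(-\Lambda)+\Phi^{1/\lambda}\,\mathbb Q[\mathcal E]^{1-1/\lambda},$$
*where $\Phi=\exp\big(2\tau(6\Lambda/n)^r(\cosh\lambda\rho-1)\big)$.*

*Proof.* We first recall the level-$r$ inequality. Hypercontractivity [OD14, Chapter 9] states that $\sum_I\eta^{|I|}\hat f(I)^2\le\|f\|_{1+\eta}^2$ for $0\le\eta\le1$. If $f:\{\pm1\}^n\to[0,1]$ has mean $p\ge\exp(-\Lambda)$, the right side is at most $p^{2/(1+\eta)}\le p^2\exp(2\eta\Lambda)$. Taking $\eta=r/(2\Lambda)$ and using $N\ge(n/r)^r$ gives
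$$\frac1N\sum_{|e|=r}\left(\frac{\hat f(e)}p\right)^2\le\left(\frac{6\Lambda}n\right)^r.\tag{4}$$

The scopes $e_1,\dots,e_\tau$ are independent of $x$; condition on them. We define a process in which unlikely runs are discarded. Let $p_t(\sigma,\alpha)$ be the planted probability that $x_U=\alpha$, the state after $t$ items is $\sigma$, and the run has not been discarded. Before item $t+1$, discard all runs whose pair $(\sigma,\alpha)$ has $p_t(\sigma,\alpha)<\exp(-\Lambda)$. The total probability discarded is at most $\tau M2^{|U|}\exp(-\Lambda)$.

Let $q_t(\sigma,\alpha)$ be the null probability of the same pair, with no discarding. Both $p_t$ and $q_t$ depend only on $e_1,\dots,e_t$, and $q_t>0$ wherever $p_t>0$. Define
$$\Phi_t=\sum_{\sigma,\alpha}p_t(\sigma,\alpha)^\lambda\,q_t(\sigma,\alpha)^{1-\lambda},\qquad\text{so that }\Phi_0=1 .$$

Consider a pair that is kept, with probabilities $p$ and $q$. Let $f(x)$ be the probability of the event defining $p$, given $x$. Then $f$ takes values in $[0,1]$ and has mean $p$. Put $a=\hat f(e_{t+1})/p\in[-1,1]$.

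The scope $e_{t+1}$ differs from the earlier ones, so given $x$ its sign is independent of the earlier signs. The pair followed by the sign $y$ thus has planted probability $p(1+\rho ya)/2$ and null probability $q/2$. Splitting the pair according to $y$ multiplies its contribution to $\Phi_t$ by
$$\frac{(1+\rho a)^\lambda+(1-\rho a)^\lambda}2\le\cosh(\lambda\rho a)\le1+a^2(\cosh\lambda\rho-1).$$
The transition then merges some of these outcomes. The function $p^\lambda q^{1-\lambda}$ is convex and homogeneous of degree one, so merging cannot increase the sum. Discarding cannot increase it either.

Given the earlier scopes, $e_{t+1}$ is uniform over at least $N/2$ sets. By (4), $\mathbb E\,a^2\le2(6\Lambda/n)^r$. Induction on $t$ gives $\mathbb E\,\Phi_\tau\le\Phi$, where the expectation is over the scopes. Finally, Hölder's inequality gives
$$\mathbb E\sum_{(\sigma,\alpha)\in\mathcal E}p_\tau(\sigma,\alpha)\le(\mathbb E\,\Phi_\tau)^{1/\lambda}\,\mathbb Q[\mathcal E]^{1-1/\lambda}.$$
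Adding the discarded probability proves the lemma. ∎

*Proof of Theorem 1.2.* Let the algorithm read at most $T$ items. In this proof put $m=\lceil C_5S\rceil$, with $C_5$ large enough that $2^{S+2}n^{r+3}\le\exp(m/20)$. Take $c$ small enough that $m\le n/10$.

*Parts 1 and 2.* Split the output, in the order written, into $\lfloor n/m\rfloor$ groups of $m$ labels, ignoring the remainder. A group with variable set $U$ is *good* if $|\sum_{v\in U}z_vx_v|\ge m/2$.

If $|\langle x,z\rangle|\ge0.9n$, then $z$ differs from one of $\pm x$ in at most $n/20$ places. Every group that is not good contains more than $m/4$ of these places. So at least $0.8n/m-1\ge0.7n/m$ groups are good. By Proposition A.1, this happens with probability at least $2/3-o(1)$.

Set $\kappa=1$ for part 1 and $\kappa=\ln(3n/m)$ for part 2. In either case, a given group has at most $\exp(\kappa m)$ possible variable sets. Choose
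$$\lambda=64\kappa,\qquad\Lambda=4\kappa m,\qquad\tau=\left\lfloor\min\left\{\frac N2,\ \frac{\kappa m}{2(6\Lambda/n)^r(\cosh\lambda\rho-1)}\right\}\right\rfloor .$$
Then $\Phi\le\exp(\kappa m)$ in Lemma A.2. Since $\cosh u-1\le u^2\exp(u)$ and $m\ge\epsilon^{-2}$,
$$\tau=\Omega\!\left(\frac{m\,(n/m)^r}{\epsilon^2\,\kappa^{r+1}\exp(64\kappa\rho)}\right).\tag{5}$$
The expression in (5) is $\Omega(m)$ because $64\rho\le1$, so rounding down does not affect the bound.

Suppose that $T\le\tau n/(4m)$. Cut each pass into windows of $\tau$ items, the last of which may be shorter. There are at most $2T/\tau\le n/(2m)$ boundaries between windows, and each boundary splits at most one group. So with probability at least $2/3-o(1)$, some good group is written entirely within one window. We show that this event has probability $o(1)$.

Add to the state a counter of the labels written so far. Fix a window, a group index and a starting state; there are at most $\exp(m/20)$ choices. Run the algorithm on this window from the fixed state, whether or not the actual computation reaches it. It is enough to bound the probability that this run writes the whole group and that the group is good.

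For each possible variable set $U$, let $\mathcal E_U$ be the event that this happens with variable set $U$. The event is determined by $x_U$ and the final state of an automaton that also records the group's labels on $U$. This automaton enters a dead state if the group repeats a variable or leaves $U$. It has $M\le2^S(n+1)3^m+1$ states, so $\tau M2^m\le\exp(2m)$.

Under $\mathbb Q$ the run is independent of $x$, and the events $\mathcal E_U$ are disjoint. Hoeffding's inequality gives $\sum_U\mathbb Q[\mathcal E_U]\le2\exp(-m/8)$. By Lemma A.2 and the concavity of $u\mapsto u^{1-1/\lambda}$,
$$\begin{aligned}\sum_U\mathbb P[\mathcal E_U]&\le\exp(\kappa m+2m-\Lambda)+\Phi^{1/\lambda}\exp(\kappa m/\lambda)\big(2\exp(-m/8)\big)^{1-1/\lambda}\\&\le\exp(-m)+2\exp\!\left(\frac m{32}-\frac{63m}{512}\right)\le3\exp(-m/11).\end{aligned}$$
A union bound over the $\exp(m/20)$ choices gives probability $o(1)$, a contradiction. Hence $T>\tau n/(4m)$. Substituting the two values of $\kappa$ into (5) proves parts 1 and 2.

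*Part 3.* If $T>N/2$, the bound follows from $S\ge\epsilon^{-2}$. Otherwise, let $\mathcal E$ be the event that the estimate exceeds the threshold of Proposition A.1, recorded in one extra bit of the state. Then $\mathbb P[\mathcal E]\ge2/3-o(1)$ and $\mathbb Q[\mathcal E]\le1/3+o(1)$, with probabilities taken also over the algorithm's random bits.

Apply Lemma A.2 for each value of those bits, with $U=\emptyset$, $\tau=T$, $\Lambda=m$ and $\lambda=2$. Averaging, and using the concavity of the square root, gives $\Phi\ge4/3-o(1)$. Since $\ln\Phi=O(T\epsilon^2(S/n)^r)$, the claim follows. ∎

## B Omitted proofs

### B.1 Proof of Lemma 2.1

We use Maurey's empirical method. Let $\beta'$ be $\beta$ conditioned on the unused variables. Then $\|\beta-\beta'\|_V\le B\|\beta-\beta'\|_1\le2\epsilon$.

Let $q=\lceil(B/\epsilon)^2\rceil$. Let $\mathcal F_0\subseteq\mathcal F$ consist of the functions for which $\nu$ is uniform on a multiset of size $q$. There are at most $(nk)^{rq}$ of them.

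Fix $g:\Omega\to[-B,B]$. The difference $\langle\pi-\beta',g\rangle$ is the sum of two deviations: one from the choice of variables, and one from the independent labels given the variables. Hoeffding's inequality also holds for sampling without replacement [Hoe63]. So each deviation exceeds $\epsilon$ in absolute value with probability at most $2\exp(-b\epsilon^2/(2B^2))$. For a suitable $b_0=O((B/\epsilon)^4\log n)$, a union bound shows that with probability at least $1-n^{-2}$,
$$|\langle\pi-\beta',h_0\rangle|\le2\epsilon\quad\text{and}\quad|\langle\pi-\beta',h_0^*\rangle|\le2\epsilon\qquad\text{for all }h_0\in\mathcal F_0 .$$

Fix such a $\pi$ and any $h\in\mathcal F$. Drawing $q$ independent points from the distribution that defines $h$ gives a random $h_0\in\mathcal F_0$ with $\mathbb E|h(p)-h_0(p)|\le B/\sqrt q\le\epsilon$ for every $p$. Put $\Delta(v,a)=\sum_{a'}|h(v,a')-h_0(v,a')|$. Some choice of $h_0$ has $\langle\pi+\beta',\Delta\rangle\le2k\epsilon$.

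Both $|h-h_0|$ and $|h^*-h_0^*|$ are at most $\Delta$ pointwise. Hence $\|\pi-\beta'\|_V\le(2k+2)\epsilon$, and the lemma follows. ∎

### B.2 Proof of Corollary 1.4

We use three known facts, in which $\|\cdot\|_\square$ is the normalized cut norm.

- A property that is testable with a constant number of queries has a tester that samples a constant number $q$ of vertices and decides from the induced subgraph [GT03].
- If a symmetric kernel with values in $[-1,1]$ is restricted to $s$ independent uniform points, its cut norm increases by at most $8s^{-1/4}$, with probability at least $1-4\exp(-\sqrt s/10)$ [Lov12, Lemma 10.6].
- If two graphs on the same $s$ vertices are within $\eta$ in cut norm, their distributions of induced $q$-vertex subgraphs are within $O_q(\eta+1/s)$ in total variation distance. This is the counting lemma [Lov12, Chapter 10].

Regard the adjacency matrix $A$ as an instance with $r=2$ and $k=1$, and take $\epsilon$ small in terms of $q$. By Lemma 3.1, $\widetilde W=PAP$ is within $2\epsilon$ of $A$ in operator norm, and hence in cut norm.

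Run lines 1 and 2 of Algorithm 3 with a sufficiently large constant number $s$ of seeds. The proofs of Lemmas 3.2 and 3.3 apply unchanged, and the space and the number of items are as claimed. The seeds are within total variation distance $o(1)$ of independent points.

Apply the second fact to $(A-\widetilde W)/(B+1)$, and bound the error of $\widehat W$ as in the proof of Theorem 1.3. With probability at least $0.9$, the matrix $\widehat W$ is within $O(\epsilon)$ in cut norm of the subgraph induced on the seeds. By exhaustive search, find the graph $G'$ on the seeds that is closest to $\widehat W$ in cut norm. It is also within $O(\epsilon)$ of that subgraph.

For large $s$, Chebyshev's inequality shows that, with probability at least $0.99$, the subgraph on the seeds has the same $q$-vertex statistics as the input up to $\epsilon$. By the third fact, the tester's acceptance probability on the input can then be computed from $G'$ to within $1/10$. We accept if the computed probability exceeds $1/2$. ∎
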